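# The Canonical Decomposition of Belief Functions on Infinite Frames: Exact Criteria and a Least Commitment Justification of the Unnormalized Dempster's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite frame, every nondogmatic belief function decomposes into weights of evidence. The cautious rule and the justification of the unnormalized Dempster's rule given by Pichon and Denœux both depend on this fact. This article determines how far it extends to infinite frames, in a measurable setting that includes the random closed subsets of $\mathbb R^p$. The weights are required to form a finite signed measure.

We give an explicit necessary and sufficient condition for the total weight computed from samples of a nondogmatic belief function to stay bounded. Under this condition, the decomposition exists and is given by a convergent series. A measurable family of focal sets supports the decomposition for all nondogmatic mass assignments if and only if it has no uncountable measurable irredundant subfamily. Equivalently, all its commonality functions obey the uniform law of large numbers. We also compute the critical discount rate of every belief function, and show by an example that a small discount need not produce a decomposition. Finally, for decomposable random closed subsets of $\mathbb R^p$, the unnormalized Dempster's rule is the least committed rule that acts locally on the weights and has the vacuous belief function as neutral element.

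**Keywords:** Belief functions, Canonical decomposition, Random sets, Cautious rule, Least commitment principle, Discounting, Glivenko–Cantelli classes.

## 1 Introduction

In the theory of belief functions [2, 17], a state of belief results from accumulating pieces of evidence. Smets' canonical decomposition [18] reverses this process. It writes any nondogmatic belief function on a finite frame as a combination of elementary terms, each attaching a weight to one proposition. Denœux [3] used these weights to define the cautious rule for dependent sources. Pichon and Denœux [15] then used them to justify the unnormalized Dempster's rule, called the conjunctive rule below. They proved it to be the least committed of the rules that apply one binary operator to the weights and have the vacuous belief function as neutral element.

These results assume that the frame is finite and that the belief functions are nondogmatic. It is argued in [15] that the second assumption matters little, since an arbitrarily small discount enforces it. The mathematical study of the infinitesimal discounting suggested in [18] is left open there. However, standard models of evidence about a real quantity, such as random intervals [19] and Gaussian random fuzzy numbers [4], usually violate both assumptions. It is therefore necessary to ask which belief functions have weights of evidence at all.

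We answer this question in terms of the redundancy among independently drawn focal sets. The focal sets range over a measurable class described in Section 2.1, and the weights form a finite signed measure. There are three main results.

1. For a single nondogmatic belief function, one explicit inequality decides whether the total weight obtained from growing samples stays bounded or tends to infinity. In the first case the decomposition exists, and we give a formula for it. No weaker condition on the inclusion relations among sampled focal sets guarantees existence (Theorem 1).
2. Smets' theorem holds on a measurable family of focal sets exactly when that family has no uncountable measurable irredundant subfamily. This is also the exact condition for the cautious rule to be defined on all nondogmatic pairs (Theorem 2).
3. For decomposable random closed subsets of $\mathbb R^p$, the conjunctive rule is the least committed *local* rule with the vacuous belief function as neutral element. No binary operator is assumed, and different propositions may be treated differently (Theorem 3).

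The first result determines how much discounting a belief function needs for its sample weights to stay bounded. Any positive rate suffices for random intervals, and for random fuzzy sets with continuous membership functions vanishing at infinity. On the other hand, a simple random disc in the plane has no decomposition unless the rate exceeds one half.

Besides [3, 15, 18], the closest earlier work concerns measure algebras of topological semilattices [1, 9, 11, 14]. In particular, Lawson, Liukkonen and Mislove [9] described the characters and invertible measures of locally compact semilattices of finite breadth. Theorem 2 is a measurable counterpart of that theory. The theory does not apply directly here, because intersection of closed sets is discontinuous and has infinite breadth. We know of no counterpart there of Theorems 1 and 3. The link with the uniform law of large numbers comes from Talagrand's theorem [20]; see [21] for related characterizations.

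Section 2 sets up the framework. Section 3 proves the existence criteria, and Section 4 applies them to discounting. Section 5 justifies the conjunctive rule, and Section 6 concludes. Two technical proofs are given in the appendices.

## 2 Fundamental Concepts

Sections 2.1 to 2.3 extend the usual finite notions to infinite frames. Section 2.4 introduces the quantities in which our criteria are expressed.

### 2.1 Basic Definitions and Notations

**Definition 1.** A *focal class* on a frame $\Omega$ is a family $\mathcal S$ of subsets of $\Omega$, equipped with a standard Borel $\sigma$-field, such that:

- $\Omega\in\mathcal S$, and intersection is a measurable map from $\mathcal S\times\mathcal S$ to $\mathcal S$;
- there is a measurable $h:\mathcal S\to[0,1]$ with $h(A)<h(B)$ whenever $A\subsetneq B$.

The subsets of a countable frame form a focal class. So do the closed subsets of $\mathbb R^p$, with the Borel $\sigma$-field of the Fell topology [12]. In the latter case, take $h(A)=\sum_{i\ge1}2^{-i}\mathbf 1[A\cap O_i\ne\emptyset]$, where $(O_i)$ is a countable base.

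A *basic belief assignment* (BBA) is a probability measure $m$ on $\mathcal S$. Its *commonality function* is
$$q(B)=m\{A:A\supseteq B\},\qquad B\in\mathcal S .$$
The BBA is *nondogmatic* if $q(\Omega)=m\{\Omega\}>0$. The *vacuous* BBA is the point mass $\delta_\Omega$. *Discounting* $m$ at rate $\varepsilon$ gives $m^\varepsilon=(1-\varepsilon)m+\varepsilon\delta_\Omega$.

Let $M(\mathcal S)$ be the space of finite signed measures on $\mathcal S$, with the total variation norm. Let $\mu*\nu$ be the image of $\mu\otimes\nu$ under intersection. For BBAs, $*$ is the conjunctive rule. It makes $M(\mathcal S)$ a commutative Banach algebra with unit $\delta_\Omega$, and we identify a scalar $t$ with $t\delta_\Omega$. The total mass and the maps $\mu\mapsto\mu\{A:A\supseteq B\}$ are multiplicative.

### 2.2 Weight Measures

For $\lambda\in M(\mathcal S)$ with $\lambda\{\Omega\}=0$, put
$$\sigma(\lambda)=\exp\big(\lambda-\lambda(\mathcal S)\big),$$
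where the exponential is taken in $M(\mathcal S)$. This signed measure has total mass one, and
$$\sigma(\lambda+\lambda')=\sigma(\lambda)*\sigma(\lambda'),\qquad \|\sigma(\lambda)\|\le e^{2\|\lambda\|}.\tag{1}$$
If $\lambda\ge0$, then $\sigma(\lambda)$ is a BBA, which we call *separable*.

**Definition 2.** A BBA $m$ is *decomposable* if $m=\sigma(\lambda)$ for some $\lambda\in M(\mathcal S)$ with $\lambda\{\Omega\}=0$. We call $\lambda$ its *weight measure* and $\|\lambda\|$ its *total weight*.

Equivalently, $m*\sigma(\lambda^-)=\sigma(\lambda^+)$, so that $m$ is the decombination of two separable BBAs. A decomposable BBA is nondogmatic and invertible in $M(\mathcal S)$. Since $\sigma(s\delta_A)=e^{-s}\delta_\Omega+(1-e^{-s})\delta_A$, on a finite frame we recover Smets' weights through $\lambda\{A\}=-\ln w(A)$. The analogous notion for sums of random variables is the quasi-Lévy measure [10].

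**Lemma 1.** *The weight measure of a decomposable BBA is unique.*

*Proof.* Let $\mu$ be the difference of two weight measures of the same BBA, so that $\sigma(\mu)=\delta_\Omega$. Evaluating the mass at $\Omega$ gives $\mu(\mathcal S)=0$, hence $\exp\mu=\delta_\Omega$. Suppose $\mu\neq0$, and let $s$ be the essential supremum of $h$ for $|\mu|$. For $t\le s$, let $\mu_t$ be the restriction of $\mu$ to $\{h\ge t\}$.

The measures carried by $\{h<t\}$ form a closed ideal. Hence $\exp\mu_t-\delta_\Omega$ vanishes on $\{h\ge t\}$, and
$$\|\mu_t\|\le e^{\|\mu_t\|}-1-\|\mu_t\| .$$
For $t<s$ we have $\mu_t\ne0$, so this inequality forces $\|\mu_t\|>1$. Letting $t\uparrow s$ gives $\mu_s\neq0$.

The measure $\mu_s$ is carried by $\{h=s\}$, and the intersection of two distinct sets of this level lies in $\{h<s\}$. On $\{h\ge s\}$, the measure $\exp\mu_s-\delta_\Omega$ therefore equals the diffuse part of $\mu_s$ plus $\sum_A(e^{\mu_s\{A\}}-1)\delta_A$. This vanishes only if $\mu_s=0$, a contradiction. $\square$

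### 2.3 Informational Comparison and the Cautious Rule

Following [3], we say that $m'$ is *$w$-more committed* than $m$, written $m'\sqsubseteq_w m$, if $m'=m*\sigma(\alpha)$ for some $\alpha\ge0$. This implies that $m'$ is a *specialization* of $m$: there are random sets $X\subseteq Y$ with laws $m'$ and $m$.

If $m$ has weight measure $\lambda$, its lower bounds are exactly the BBAs $\sigma(\lambda')$ with $\lambda'\ge\lambda$. By Lemma 1, two decomposable BBAs thus have the greatest lower bound
$$\sigma(\lambda_1\vee\lambda_2),\tag{2}$$
where $\vee$ is the supremum of signed measures. This is the BBA selected by the least commitment principle. The operation (2) is commutative, associative and idempotent, and on finite frames it is the cautious rule.

### 2.4 Redundancy of Focal Sets

For a sequence $A_1,\dots,A_k$ in $\mathcal S$, write $X_0=\Omega$ and $X_j=A_1\cap\dots\cap A_j$. The sequence is *strict* if $X_0\supsetneq X_1\supsetneq\dots\supsetneq X_k$, that is, if each term adds information to the preceding ones. Let $\mathrm{St}_k$ be the set of strict sequences of length $k$, and put $p_k(m)=m^{\otimes k}(\mathrm{St}_k)$.

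A family of sets is *irredundant* if every finite sequence of distinct members is strict. Equivalently, no member contains a finite intersection of other members, the empty intersection being $\Omega$.

For nondogmatic $m$, define
$$\Phi_k(A_1,\dots,A_k)=\frac{\mathbf 1_{\mathrm{St}_k}(A_1,\dots,A_k)}{q(X_1)\cdots q(X_k)},\qquad b_k(m)=\int\Phi_k\,dm^{\otimes k}.$$
A subsequence of a strict sequence is strict. Its partial intersections are larger, so their commonalities are smaller. For every partition of a sequence into subsequences indexed by $I_1,\dots,I_r$, it follows that
$$\Phi_k(A_1,\dots,A_k)\le\prod_{s=1}^r\Phi_{|I_s|}\big((A_i)_{i\in I_s}\big).\tag{3}$$
In particular $b_{k+l}\le b_kb_l$, and we may define
$$\rho(m)=\lim_k b_k(m)^{1/k}=\inf_k b_k(m)^{1/k}.$$

**Definition 3.** Let $m$ be any BBA. A measurable $E\subseteq\mathcal S\setminus\{\Omega\}$ is a *free family* of $m$ if $m(E)>0$ and, for every $k$, almost every sequence in $E^k$ is strict. Its *implied mass* is
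$$c(E)=\sup_k\ \operatorname*{ess\,sup}_{E^k}\,q(X_k).$$
Null sets refer to $m^{\otimes k}$. A BBA with no free family is *regular*.

Draws from a free family never stop adding information, and $c(E)$ is the mass of the focal sets that they eventually imply. Since a sequence with a repeated term is not strict, $m$ has no atom in a free family.

Throughout the paper, $\hat m_n=\frac1n\sum_{i\le n}\delta_{A_i}$ is the empirical BBA of independent draws from $m$, and $\hat q_n$ is its commonality function.

Talagrand [20] proved the following criterion. A class of events fails the uniform strong law of large numbers if and only if there is a set $E$ of positive probability, without atoms, such that for every $k$ the tuples shattered by the class have full outer measure in $E^k$. The events $\{A:A\supseteq B\}$, $B\in\mathcal S$, shatter a finite family exactly when it is irredundant. Hence
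$$m\text{ is regular}\iff \sup_{B\in\mathcal S}|\hat q_n(B)-q(B)|\to0\ \text{ almost surely}.\tag{4}$$
We use (4) only to interpret regularity.

## 3 Existence of the Canonical Decomposition

Smets' formula for the weights is a Möbius sum over all supersets of a proposition, and it has no direct meaning on an infinite frame. Section 3.1 replaces it by a series. Section 3.2 shows that $\rho(m)<1$ is an exact criterion for a single BBA, and Section 3.3 treats families of focal sets.

### 3.1 A Formula for the Weights

**Proposition 1.** *Let $m$ be nondogmatic with $\rho(m)<1$. Then $m$ is decomposable, with weight measure*
$$\lambda=\sum_{k\ge1}(-1)^{k-1}\int_{\mathrm{St}_k}\left(\int_0^\infty\frac{dt}{\prod_{j=0}^k(t+q(X_j))}\right)\delta_{X_k}\,dm^{\otimes k}.\tag{5}$$
*The norm of the $k$th term is at most*
$$\min\left(\frac{b_k(m)}{q(\Omega)},\ \frac{p_k(m)}{k\,q(\Omega)^k}\right).\tag{6}$$

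*Proof.* We adapt the usual expansion of the inverse of a triangular matrix. For $t\ge0$ and $k\ge0$, put
$$R_k(t)=\int_{\mathrm{St}_k}\frac{\delta_{X_k}\,dm^{\otimes k}}{\prod_{j=0}^{k}(t+q(X_j))},\qquad G_k(t)=\int_{\mathrm{St}_k}\frac{\delta_{X_k}\,dm^{\otimes k}}{\prod_{j=0}^{k-1}(t+q(X_j))}.$$
In particular, $R_0(t)=\delta_\Omega/(t+q(\Omega))$ and $G_0(t)=\delta_\Omega$. For every $B\in\mathcal S$,
$$(t+m)*\delta_B=(t+q(B))\,\delta_B+\int_{A\not\supseteq B}\delta_{B\cap A}\,m(dA).$$
Consequently $(t+m)*R_k(t)=G_k(t)+G_{k+1}(t)$. For $k\ge1$, we have $\|R_k(t)\|\le b_k/q(\Omega)$ and $\|G_k(t)\|\le(t+1)\|R_k(t)\|$. The alternating sum therefore converges and telescopes, which gives
$$(t+m)^{-1}=\sum_{k\ge0}(-1)^kR_k(t).$$

Thus the spectrum of $m$ in the complexified algebra avoids $(-\infty,0]$. Its principal logarithm is the real measure
$$\log m=\int_0^\infty\big[(t+1)^{-1}-(t+m)^{-1}\big]\,dt .$$
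This measure has total mass zero, so $m=\sigma(\lambda)$, where $\lambda$ is its restriction to $\mathcal S\setminus\{\Omega\}$.

The inner integral in (5) is at most $\int_0^\infty(t+q(\Omega))^{-k-1}dt$. It is also at most $\int_0^\infty(t+q(\Omega))^{-2}dt\,\prod_{j=2}^kq(X_j)^{-1}$. Since $q(X_1)\le1$, these two bounds give (6). We may therefore integrate term by term, and we obtain (5). $\square$

The number $\rho(m)$ has a direct interpretation in terms of masses.

**Proposition 2.** *For nondogmatic $m$,*
$$\rho(m)=\max_{E\ \mathrm{free}}\frac{m(E)}{c(E)},$$
*with the value $0$ if $m$ is regular.*

*Proof.* See Appendix A. $\square$

### 3.2 The Criterion for a Single Belief Function

Let $m$ be nondogmatic. Once $\Omega$ has been drawn, $\hat m_n$ is nondogmatic and has finitely many focal sets, so $\rho(\hat m_n)=0$. Its weight measure $\hat\lambda_n$ consists of Smets' weights on the finite partition generated by the draws. Its total weight is
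$$W_n=\|\hat\lambda_n\|=\sum_A|\ln\hat w_n(A)|.$$

Two BBAs, possibly on different focal classes, are *logically equivalent* if the array
$$\Big(\mathbf 1\Big[A_i\supseteq\bigcap_{j\in J}A_j\Big]\Big)_{i\ge1,\ J\text{ finite}}\tag{7}$$
formed from independent draws has the same law under both. This array records which drawn propositions follow from which others.

**Theorem 1.** *For a nondogmatic BBA $m$ on a focal class, the following are equivalent:*

*(a) $b_k(m)<1$ for some $k$, that is, $\rho(m)<1$;*

*(b) $m(E)<c(E)$ for every free family $E$;*

*(c) $\limsup_nW_n<\infty$ almost surely;*

*(d) every BBA logically equivalent to $m$ is decomposable.*

*If these conditions hold, the weight measure $\lambda$ of $m$ is given by (5), and $\int\varphi\,d\hat\lambda_n\to\int\varphi\,d\lambda$ almost surely for each bounded measurable $\varphi$. If they fail, $W_n\to\infty$ almost surely.*

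*Proof.* Conditions (a) and (b) are equivalent by Proposition 2.

*(a) implies (d).* The array (7) determines whether $A_1,\dots,A_k$ is strict. It also determines $q(X_j)$ almost surely, as the limiting frequency of the indices $i$ with $A_i\supseteq X_j$. Logically equivalent BBAs thus have the same $q(\Omega)$ and the same $b_k$, and Proposition 1 applies to each of them.

*(a) implies (c) and the convergence.* We use Hoeffding's strong law [7] in the following form: for bounded measurable $g$ on $\mathcal S^k$, almost surely $\int g\,d\hat m_n^{\otimes k}\to\int g\,dm^{\otimes k}$. Apply it to the function
$$\big(\mathbf 1[A\supseteq X_j]-q(X_j)\big)\big(\mathbf 1[A'\supseteq X_j]-q(X_j)\big)$$
of $k+2$ variables, which has mean zero. We get
$$\int\big(\hat q_n(X_j)-q(X_j)\big)^2\,d\hat m_n^{\otimes k}\to0,\qquad 0\le j\le k.$$

Eventually $\hat q_n\ge q(\Omega)/2$ everywhere. On that range, the integrands of $b_k$ and of (5) are Lipschitz functions of the commonalities. A second use of the strong law shows that $b_k(\hat m_n)\to b_k(m)$, and that each term of (5) for $\hat m_n$, integrated against $\varphi$, converges to the corresponding term for $m$.

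Choose $k_0$ and $\theta$ with $b_{k_0}(m)<\theta<1$. By submultiplicativity, almost surely for all large $n$,
$$b_k(\hat m_n)\le\theta^{\lfloor k/k_0\rfloor}\big(2/q(\Omega)\big)^{k_0}\qquad\text{for all }k.$$
Together with (6), this bounds $W_n$ and allows passage to the limit in the series.

*If (b) fails, then (d) fails and $W_n\to\infty$.* Let $E$ be free, with $a=m(E)\ge c=c(E)>0$. We construct a logically equivalent BBA whose intersections record the draws made from $E$.

Draw $B_1,B_2,\dots$ independently from $m(\cdot\mid E)$, and put $Z_k=B_1\cap\dots\cap B_k$. The following properties hold almost surely:

- $m\{A\in E:A\supseteq Z_k\}=0$ for all $k$;
- for all $k$ and $l\ge0$, $q(Z_k\cap A_1\cap\dots\cap A_l)\le c$ for almost every $(A_1,\dots,A_l)\in E^l$;
- $q(Z_k)\to c$.

The first two follow from Definition 3 and Fubini's theorem. For the third, let $c'<c$. A block of draws of suitable length has an intersection of commonality above $c'$ with positive probability. This occurs almost surely in one of infinitely many disjoint blocks.

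Fix a realization with these properties, and let
$$N=\{A\notin E:A\supseteq Z_k\text{ for some }k\}.$$
Then $\Omega\in N$ and $m(N)=c$.

Enlarge the frame to the disjoint union $\Omega'=\Omega\sqcup E$. Let $\mathcal S'$ consist of the sets $A\sqcup T$, where $A\in\mathcal S$ and $T\subseteq E$ is cofinite or empty. The finite subsets of $E$ form a standard Borel space, so $\mathcal S'$ is a focal class, with $h'(A\sqcup T)=(h(A)+2^{-|E\setminus T|})/2$ and $2^{-\infty}=0$. Put $A'=A\sqcup T(A)$, where
$$T(A)=\begin{cases}E\setminus\{A\}&\text{if }A\in E,\\ E&\text{if }A\in N,\\ \emptyset&\text{otherwise.}\end{cases}$$
Write $\mu'$ for the image of a BBA $\mu$ under $A\mapsto A'$.

We claim that $(A_i)$ and $(A_i')$ almost surely have the same array (7). It suffices to show that, for $i\notin J$, the inclusion $A_i\supseteq\bigcap_JA_j$ almost surely implies $T(A_i)\supseteq\bigcap_JT(A_j)$. This is clear if some $A_j$, $j\in J$, lies outside $E\cup N$. Otherwise, let $J_0=\{j\in J:A_j\in E\}$. Then $A_i$ belongs to
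$$\Big\{A:A\supseteq Z_k\cap\bigcap_{j\in J_0}A_j\text{ for some }k\Big\}.$$
This set contains $N$ and almost surely has mass at most $c$. Since $A_i$ is independent of $(A_j)_{j\in J}$, it follows that $A_i\in N$ almost surely on this event. Hence $T(A_i)=E$, which proves the claim.

Thus $m'$ is logically equivalent to $m$. Moreover, $\bigcap_JA_j\mapsto\bigcap_JA_j'$ is an isomorphism between the finite semilattices generated by the first $n$ draws. So $\hat m_n'$ also has total weight $W_n$.

For $z\in[-1,0)$, define $\varphi_z(A\sqcup T)=z^{|E\setminus T|}$ if $T$ is cofinite, and $\varphi_z(A\sqcup\emptyset)=0$. For $C=B\sqcup(E\setminus F)$ with $F$ finite,
$$\int\varphi_z(C\cap A')\,\mu(dA)=z^{|F|}\big[\mu(N)+z\mu(E)+(1-z)\mu(F)\big].$$
For $C=B\sqcup\emptyset$, the integral is zero. If $\mu'$ has an inverse $g$, integrating $\varphi_z$ against $g*\mu'=\delta_{\Omega'}$ gives
$$1\le\|g\|\,\sup_{F}\ |z|^{|F|}\,\big|\mu(N)+z\mu(E)+(1-z)\mu(F)\big|.\tag{8}$$

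Take first $\mu=m$ and $z=-c/a$. Since $m(F)=0$ for every finite $F\subseteq E$, the supremum is zero. Hence $m'$ is not invertible, and (d) fails.

Take now $\mu=\hat m_n$ and $z\in(-1,0)$. The draws in $E$ are almost surely distinct, so $\hat m_n(F)\le|F|/n$. By (1) and (8),
$$e^{-2W_n}\le|\hat m_n(N)+z\hat m_n(E)|+\frac2n\sup_{j\ge0}j|z|^j\ \longrightarrow\ |c+az| .$$
Letting $z\to-c/a$ shows that $W_n\to\infty$ almost surely. $\square$

We call a BBA satisfying the conditions of Theorem 1 *stably decomposable*. Every regular nondogmatic BBA is stably decomposable.

### 3.3 The Criterion for a Family of Focal Sets

In Smets' theorem, existence does not depend on the values of the masses, as long as $\Omega$ is focal. The next theorem identifies the families of focal sets for which this remains true.

**Theorem 2.** *Let $\mathcal F$ be a measurable subset of a focal class, with $\Omega\in\mathcal F$. The following are equivalent:*

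*(a) every nondogmatic BBA carried by $\mathcal F$ is decomposable;*

*(b) any two nondogmatic BBAs carried by $\mathcal F$ have a greatest lower bound for $\sqsubseteq_w$;*

*(c) $\mathcal F$ has no uncountable measurable irredundant subfamily;*

*(d) every BBA carried by $\mathcal F$ is regular, that is, satisfies the uniform law (4).*

*The weight measures in (a) and the bounds in (b) are measures on the whole focal class.*

*Proof.* Condition (a) implies (b) by (2). Conversely, a common lower bound of $m$ and $\delta_\Omega$ gives $m*\sigma(\alpha)=\sigma(\beta)$, hence $m=\sigma(\beta-\alpha)$.

To show that (a) implies (c), we use the classical method of measures on independent sets; compare [6]. Let $C\subseteq\mathcal F$ be uncountable, measurable and irredundant, and let $\nu$ be a diffuse probability on $C$. Distinct finite subfamilies of $C$ have distinct intersections. The analytic sets formed by the intersections of exactly $k$ members are therefore pairwise disjoint, and the powers $\nu^{*k}$ are mutually singular. Put $m=(\delta_\Omega+\nu)/2$ and $v_K=\sum_{k=0}^{K-1}(-\nu)^{*k}$. Then $\|v_K\|=K$, whereas $\|m*v_K\|=1$. So $m$ is not invertible, and (a) fails.

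To show that (c) implies (d), we use Mycielski's theorem [13]. If $\nu$ is a diffuse probability on a standard Borel space and $\nu^{\otimes k}(H_k)=1$ for all $k$, there is an uncountable Borel set whose $k$-tuples of distinct points all lie in $H_k$. (The statement for Lebesgue measure transfers by the measure isomorphism theorem.) If $m$ is carried by $\mathcal F$ and $E$ is free, apply this to $m(\cdot\mid E)$ on $E\cap\mathcal F$, with $H_k$ the strict sequences. We obtain an uncountable measurable irredundant subfamily.

Finally, (d) implies (a) by Theorem 1. $\square$

**Example 1.** Suppose that every irredundant subfamily of $\mathcal F$ has at most $d$ members. This holds with $d=2$ for closed intervals, $d=2p$ for closed axis-parallel boxes in $\mathbb R^p$, and $d=p+1$ for affine subspaces.

A backwards count, as in [16], gives a quantitative result. Among $k$ given sets, those that can end a strict ordering form an irredundant family. By induction there are at most $d^k$ strict orderings, so $p_k\le d^k/k!$. By (6), every nondogmatic BBA carried by $\mathcal F$ satisfies
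$$\|\lambda\|\le e^{d/q(\Omega)}-1,$$
whatever the size of the frame.

For intervals, the weights can be read from the identity $\lambda\{A:A\supseteq B\}=\ln q(B)-\ln q(\Omega)$. Where $q([x,y])$ is twice continuously differentiable and $x<y$, their density is $-\partial_x\partial_y\ln q([x,y])$. On this part of the focal class, the cautious rule takes the pointwise maximum of the two densities.

## 4 Discounting and Dogmatic Belief Functions

On a finite frame, any positive discount produces a decomposable BBA. We now determine what replaces this fact on infinite frames.

### 4.1 The Critical Discount Rate

**Corollary 1.** *Let $m$ be any BBA, and let*
$$\kappa=\sup\big(\{0\}\cup\{m(E)-c(E):E\text{ free}\}\big).$$
*For $0<\varepsilon<1$, the BBA $m^\varepsilon$ is stably decomposable if and only if $\varepsilon>\kappa/(1+\kappa)$.*

*Proof.* The BBAs $m$ and $m^\varepsilon$ have the same free families, and Proposition 2 gives
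$$\rho(m^\varepsilon)=\max_{E\ \mathrm{free}}\frac{m(E)}{c(E)+\varepsilon/(1-\varepsilon)}.$$
If $\kappa<\varepsilon/(1-\varepsilon)$, every ratio is below one, and so is the maximum. Otherwise, the supremum of the ratios is at least one. $\square$

**Example 2.** Let $\nu$ be the law of the closed disc $D_\theta$ of radius 2 and centre $-\theta$, where $\theta$ is uniform on the unit circle of $\mathbb R^2$. The point $\theta$ lies on the boundary of $D_\theta$ and in the interior of every other disc of the family. The discs are therefore irredundant. They form a free family of mass $1$ and implied mass $0$, so $\nu^\varepsilon$ is stably decomposable exactly when $\varepsilon>1/2$.

For $0<\varepsilon\le1/2$, it has no decomposition at all. For a closed set $A$, let $F(A)$ be the set of points of the unit circle that are not interior to $A$. This map is measurable [12], with $F(A\cap B)=F(A)\cup F(B)$ and $F(D_\theta)=\{\theta\}$. Put $z=-\varepsilon/(1-\varepsilon)$. Let $\varphi(A)=z^{|F(A)|}$ if $F(A)$ is finite, and $\varphi(A)=0$ otherwise. Then
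$$\int\varphi(B\cap A)\,\nu^\varepsilon(dA)=\varphi(B)\big(\varepsilon+(1-\varepsilon)z\big)=0$$
for all $B$. Since $\varphi$ is bounded and $\varphi(\Omega)=1$, the measure $\nu^\varepsilon$ is not invertible. In particular, it has no common $\sqsubseteq_w$-lower bound even with the vacuous BBA.

This failure cannot occur for continuous fuzzy evidence. Recall that the belief function of a random fuzzy set $\pi$ is induced by its cut at an independent uniform level [4].

**Proposition 3.** *Let $\pi$ be a random element of the space of continuous functions $\mathbb R^p\to[0,1]$ vanishing at infinity, with the uniform norm. Let $U$ be independent of $\pi$ and uniform on $(0,1)$. Then the law $m$ of the closed set $\{\pi\ge U\}$ is regular. Hence $m^\varepsilon$ is stably decomposable for every $\varepsilon\in(0,1)$.*

*Proof.* Let $m(E)>0$, and put $E_f=\{u\in(0,1):\{f\ge u\}\in E\}$. With positive probability, $E_\pi$ has positive Lebesgue measure. Hence there are rationals $s<t$ and a set $G$ of functions, of positive probability, such that $E_f$ meets both $(0,s)$ and $(t,1)$ in positive measure for all $f\in G$. By separability, we may assume that $G$ has diameter at most $t-s$.

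For $f,f'\in G$ and $u<s<t<u'$, we have $\{f'\ge u'\}\subseteq\{f\ge u\}$. The pairs in $E^2$ that are not strict thus have positive measure, and $E$ is not free. $\square$

This covers the Gaussian random fuzzy vectors of [4] with a finite, positive definite precision matrix. Taking $\pi=(1-\operatorname{dist}(\cdot,K)/\eta)^+$, it also covers every random nonempty compact set $K$ enlarged by an independent uniform radius in $(0,\eta)$. An arbitrarily small random enlargement therefore brings the critical rate of Example 2 from one half to zero.

### 4.2 Infinitesimal Discounting

For $B\in\mathcal S$, let $m_B$ be the image of $m$ under $A\mapsto A\cap B$. This is the conditioning of $m$ on $B$, and we regard it as a BBA on the frame $B$.

**Corollary 2.** *Let $m$ be regular, possibly dogmatic, and let $\lambda^\varepsilon$ be the weight measure of $m^\varepsilon$. Let $\lambda^\varepsilon_B$ be the image under $A\mapsto A\cap B$ of its restriction to $\{A:A\not\supseteq B\}$. If $q(B)>0$, then $m_B$ is decomposable, and $\lambda_B^\varepsilon$ converges in total variation to its weight measure as $\varepsilon\to0$. If $q(B)=0$, then $\|\lambda_B^\varepsilon\|\ge-\ln\varepsilon$.*

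*Proof.* Conditioning is a continuous algebra homomorphism, so $\lambda_B^\varepsilon$ is the weight measure of $(m_B)^\varepsilon$. Its total mass is $-\ln(\varepsilon+(1-\varepsilon)q(B))$, which proves the last assertion.

Suppose $q(B)>0$. We have $2^{-k}p_k(m)\le b_k(m^{1/2})$, so Proposition 2 gives $p_k(m)^{1/k}\to0$. If $(A_j\cap B)$ is strict on the frame $B$, then $(A_j)$ is strict. For all $\varepsilon\in[0,1)$, it follows that $b_k((m_B)^\varepsilon)\le p_k(m)/q(B)^k$, and Proposition 1 applies. By (6), the series (5) for $(m_B)^\varepsilon$ converges uniformly in $\varepsilon$. Each term is norm continuous in $\varepsilon$, which completes the proof. $\square$

For the Gaussian models just mentioned, $q(B)>0$ for every compact $B$. Infinitesimal discounting thus gives them a weight measure on every compact part of the frame, although they are dogmatic.

## 5 Justification of the Conjunctive Rule

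In Section 5.1, $\mathcal S$ is the class of closed subsets of $\Omega=\mathbb R^p$, $p\ge1$, and $\mathcal D$ is the set of decomposable BBAs. Section 5.2 discusses the scope of our results.

### 5.1 Local Rules

The pointwise requirement of [15] expresses the idea that evidence is combined one proposition at a time. For weight measures, this idea can be stated without any operator.

**Definition 4.** A rule $R:\mathcal D\times\mathcal D\to\mathcal D$ is *local* if, for every measurable $D\subseteq\mathcal S$, the restriction to $D$ of the weight measure of $R(m_1,m_2)$ depends only on the restrictions to $D$ of the weight measures of $m_1$ and $m_2$.

The conjunctive and cautious rules are local. So is the rule with weights $\lambda_1+\lambda_2+g\cdot(|\lambda_1|\wedge|\lambda_2|)$, for any bounded measurable $g\ge0$ on $\mathcal S$. This last rule has $\delta_\Omega$ as neutral element.

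The next lemma shows that arbitrary weights on the sets avoiding a ball can be completed into two BBAs that never conflict inside that ball. For an open ball $O$, put $\mathcal S_O=\{A\in\mathcal S:A\cap O=\emptyset\}$.

**Lemma 2.** *Let $\alpha_1,\alpha_2$ be finite signed measures on $\mathcal S_O$. There are $m_1',m_2'\in\mathcal D$, with weight measures $\lambda_1',\lambda_2'$, such that:*

- *the restriction of $\lambda_i'$ to $\mathcal S_O$ is $\alpha_i$;*
- *the restrictions of $\lambda_1'$ and $\lambda_2'$ to $\mathcal S\setminus\mathcal S_O$ are mutually singular;*
- *$(m_1'*m_2')(\mathcal S_O)=0$.*

*Proof.* See Appendix B. $\square$

**Theorem 3.** *Let $R$ be a local rule on the decomposable BBAs over the closed subsets of $\mathbb R^p$, with $R(m,\delta_\Omega)=R(\delta_\Omega,m)=m$ for all $m\in\mathcal D$. Then*
$$R(m_1,m_2)\sqsubseteq_w m_1*m_2\qquad\text{for all }m_1,m_2\in\mathcal D.$$
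*The conjunctive rule is thus the unique least committed rule with these properties.*

*Proof.* Let $\lambda_1,\lambda_2,\lambda$ be the weight measures of $m_1$, $m_2$ and $R(m_1,m_2)$. Suppose that $\lambda-\lambda_1-\lambda_2$ is not a positive measure. Countably many families $\mathcal S_O$ cover $\mathcal S\setminus\{\Omega\}$. Hence there are a ball $O$ and a measurable $D\subseteq\mathcal S_O$ such that the restriction of this difference to $D$ is $-\eta$, with $\eta\ge0$ and $\eta\ne0$.

Apply Lemma 2 to the restrictions of $\lambda_1$ and $\lambda_2$ to $D$. The complement of $D$ splits into a part where $\lambda_2'$ vanishes and a part where $\lambda_1'$ vanishes. By locality and neutrality, the weight measure of $R(m_1',m_2')$ equals $\lambda_1'+\lambda_2'$ on both parts. On $D$, it equals $\lambda$ by locality. Consequently
$$R(m_1',m_2')=m_1'*m_2'*\sigma(-\eta).$$
The measure $\sigma(-\eta)-e^{\eta(\mathcal S)}\delta_\Omega$ is carried by $\mathcal S_O$, and such measures form an ideal. Therefore
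$$R(m_1',m_2')(\mathcal S\setminus\mathcal S_O)=e^{\eta(\mathcal S)}(m_1'*m_2')(\mathcal S\setminus\mathcal S_O)=e^{\eta(\mathcal S)}>1,$$
which is impossible for a BBA. $\square$

The justification passes to regular dogmatic BBAs through discounting.

**Corollary 3.** *Let $R$ be as in Theorem 3, and let $m_1,m_2$ be regular. As $\varepsilon\to0$, every weak limit point of $R(m_1^\varepsilon,m_2^\varepsilon)$, for the Fell topology, is a specialization of $m_1*m_2$.*

*Proof.* Both discounted BBAs are decomposable. By Theorem 3, there are random sets $X_\varepsilon\subseteq Y_\varepsilon$ with laws $R(m_1^\varepsilon,m_2^\varepsilon)$ and $m_1^\varepsilon*m_2^\varepsilon$. The latter law tends to $m_1*m_2$. The Fell topology is compact and metrizable, and inclusion is a closed relation [12]. Along a subsequence, the joint laws therefore converge to the required coupling. $\square$

### 5.2 Discussion

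Theorem 3 follows the strategy of [15], which is to lower the commitment of a combination without conflict and obtain an impossible mass. The new ingredient is Lemma 2. It realizes arbitrary signed measures on prescribed propositions, whereas [15] realizes two numbers on a conveniently chosen proposition. This is why no common operator is needed. Theorem 3 also differs from the least commitment result of Klawonn and Smets [8], which concerns linear specialization operators. It uses the richness of the closed subsets of $\mathbb R^p$, and we do not claim it for rules defined only on a fixed finite frame or only on intervals.

Theorem 1 characterizes stable decomposability, which is stronger than existence. With $\nu$ as in Example 2, the separable BBA $\sigma(s\nu)$ has a free family of mass $1-e^{-s}$ and implied mass $e^{-s}$. For $s\ge\ln2$, it is decomposable although $W_n\to\infty$. By Theorem 1(d), existence in such cases cannot be decided from the logical relations (7).

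The convergence in Theorem 1 concerns each test function separately and is not in total variation. It does not imply that cautious combinations of samples converge to (2).

Finally, Theorems 1 and 2 have counterparts for the disjunctive decomposition and the bold rule of [3]. These follow by applying them to the complements of the focal sets, whenever the complements form a focal class.

## 6 Conclusion

We have given exact criteria for the canonical decomposition on a focal class. A nondogmatic belief function is stably decomposable precisely when each free family has less mass than it implies. On a measurable family of focal sets, Smets' theorem and the cautious rule are available for all nondogmatic masses precisely when the commonality functions obey the uniform law of large numbers.

Small discounting suffices for random intervals, boxes and continuous random fuzzy sets vanishing at infinity, but not for all random closed sets. For decomposable random closed subsets of $\mathbb R^p$, locality, neutrality of the vacuous belief function and least commitment single out the unnormalized Dempster's rule.

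## A Proof of Proposition 2

If $E$ is free, then $b_k\ge(m(E)/c(E))^k$ for all $k$, so $\rho(m)\ge m(E)/c(E)$. It remains to assume $\rho=\rho(m)>0$ and find a free family with $m(E)\ge\rho\,c(E)$. This is a weighted and ordered analogue of the shattering statement in [20].

We write $H$ for relative entropy. We use its convexity, its lower semicontinuity, its chain rule and its superadditivity with respect to product measures [5].

**Step 1: an exchangeable sequence.** Let $\tau$ be the product of Lebesgue measure and $m$ on $\mathcal T=[0,1]\times\mathcal S$. For points $(u_i,A_i)_{i\le k}$, let $\Psi_k$ be the value of $\Phi_k$ on the sets $A_i$ arranged by increasing label $u_i$. Put $\Psi_k=0$ if two labels coincide. Then $\Psi_k$ is symmetric, takes values in $\{0\}\cup[1,q(\Omega)^{-k}]$, and has integral $b_k\ge\rho^k$.

For a probability $Q$ on $\mathcal T^k$, put
$$J_k(Q)=H(Q\mid\tau^{\otimes k})-\int\ln\Psi_k\,dQ\ \in(-\infty,+\infty].$$
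The probability $P_k=b_k^{-1}\Psi_k\tau^{\otimes k}$ satisfies $J_k(P_k)=-\ln b_k\le-k\ln\rho$.

Let $l$ divide $k$, and let $P_{k,l}$ be the marginal of $P_k$ on $l$ coordinates. Split the coordinates into $k/l$ blocks. Superadditivity and (3) give $(k/l)J_l(P_{k,l})\le J_k(P_k)$, so
$$J_l(P_{k,l})\le-l\ln\rho.$$

For fixed $l$, the densities of the $P_{k,l}$ have bounded entropy and are therefore uniformly integrable. By the Dunford–Pettis theorem and a diagonal extraction from $k=n!$, they converge weakly in $L^1(\tau^{\otimes l})$ for every $l$. The limit laws $Q_l$ are symmetric, consistent and carried by $\{\Psi_l>0\}$. Lower semicontinuity gives
$$J_l(Q_l)\le-l\ln\rho.\tag{9}$$
They define an exchangeable sequence $(u_i,A_i)_{i\ge1}$. By de Finetti's theorem, its terms are independent with common law $\mu$, conditionally on a random probability $\mu$ on $\mathcal T$.

**Step 2: choice of a component.** Let $\mu_j$ be the conditional law of the $(j+1)$th term given the first $j$. The chain rule gives
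$$H(Q_l\mid\tau^{\otimes l})=\sum_{j=0}^{l-1}\mathbb E\,H(\mu_j\mid\tau).$$
By martingale convergence, $\mu_j\to\mu$ weakly almost surely, for a fixed compatible Polish topology on $\mathcal T$. Lower semicontinuity and Fatou's lemma yield
$$\liminf_l\ l^{-1}H(Q_l\mid\tau^{\otimes l})\ge\mathbb E\,H(\mu\mid\tau).$$

Let $Y_l=\bigcap\{A_i:i\le l,\ u_i\le u_1\}$. By symmetry,
$$-l^{-1}\int\ln\Psi_l\,dQ_l=\mathbb E\ln q(Y_l).$$
The variables $\ln q(Y_l)$ are bounded and nondecreasing in $l$. Put $G(\mu)=\lim_l\mathbb E[\ln q(Y_l)\mid\mu]$. Then (9) gives $\mathbb E[H(\mu\mid\tau)+G(\mu)]\le-\ln\rho$. We can thus fix a realization $\mu$ such that
$$H(\mu\mid\tau)+G(\mu)\le-\ln\rho,\qquad \mu^{\otimes l}\{\Psi_l>0\}=1\ \text{ for all }l.\tag{10}$$

Let $f=d\mu/d\tau$, $D=\{f>0\}$ and $D_u=\{A:(u,A)\in D\}$. Let $\gamma(u)$ be the supremum over $l$ of the essential supremum of $q(X_l)$ on the $l$-tuples from $D\cap([0,u)\times\mathcal S)$. Put $\gamma(u)=q(\Omega)$ if this last set is null. The function $\gamma$ is nondecreasing and at least $q(\Omega)$.

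Under independent sampling from $\mu$, disjoint blocks of draws show, as in Section 3.2, that $\lim_lq(Y_l)\ge\gamma(u_1)$ almost surely. Hence $G(\mu)\ge\int\ln\gamma(u)\,d\mu$. By (10) and Jensen's inequality,
$$\ln\rho\le\int\ln\frac1{f\gamma}\,d\mu\le\ln\int_0^1\frac{m(D_u)}{\gamma(u)}\,du .$$
It follows that $m(D_u)\ge\rho\,\gamma(u)$ on a set of labels $u$ of positive measure.

**Step 3: choice of a label.** For almost every $u$, the set
$$V_\eta=\{v<u:m(D_v\triangle D_u)<\eta\}$$
has positive Lebesgue measure for every $\eta>0$. Indeed, $L^1(m)$ is separable. For each rational $\eta>0$, the interval $[0,1]$ therefore splits into countably many measurable sets within which the slices $D_v$ are at mutual distance less than $\eta$. Almost every point of such a set has a part of positive measure of that set to its left.

Choose such a $u$ with $m(D_u)\ge\rho\,\gamma(u)$, and fix $l$ and $\eta$. By (10), the definition of $\gamma$ and Fubini's theorem, there are $v_1<\dots<v_l$ in $V_\eta$ such that almost every sequence in $D_{v_1}\times\dots\times D_{v_l}$ is strict and satisfies $q(X_l)\le\gamma(u)$. This product covers $D_u^l$ up to measure $l\eta$.

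Letting $\eta\to0$, both properties hold almost everywhere on $D_u^l$. The case $l=1$ shows that $\Omega\notin D_u$, since $m\{\Omega\}>0$. Thus $E=D_u$ is free, and $m(E)\ge\rho\,\gamma(u)\ge\rho\,c(E)$. $\square$

## B Proof of Lemma 2

Let $U=\Omega\setminus O$. The space $\mathcal A=M(\mathcal S_O)$ is a Banach algebra with unit $\delta_U$. Exponentials and logarithms of its elements are taken in $\mathcal A$. Choose 36 points of $O$, and identify them with
$$P=\{1,2,3\}\times\{1,2\}\times\{1,2,3\}\times\{1,2\}.$$

**Step 1: one BBA for each coordinate.** Fix a coordinate $g$ of $P$, taking $r\in\{2,3\}$ values. For nonempty $J\subseteq\{1,\dots,r\}$, let $T_J=\{x\in P:x_g\notin J\}$. For $\mu\in\mathcal A$, let $\mu[J]$ be the image of $\mu$ under $A\mapsto A\cup T_J$. Then
$$\mu[J]*\mu'[J']=(\mu*\mu')[J\cup J'].$$
The measures $s\delta_\Omega+\sum_J\mu_J[J]$ therefore form a closed subalgebra of $M(\mathcal S)$. For $I\subseteq\{1,\dots,r\}$, let $\Lambda_I$ send such a measure to $s\delta_U+\sum_{\emptyset\ne J\subseteq I}\mu_J$. The maps $\Lambda_I$ are continuous unital homomorphisms into $\mathcal A$, and they are jointly injective by Möbius inversion.

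Given $\alpha\ge0$ in $\mathcal A$ and $K>e^{\|\alpha\|}$, consider the positive measure
$$\xi=\delta_\Omega+(\exp\alpha-\delta_U)[\{1\}]+K\sum_{j=2}^r\delta_U[\{j\}].$$
Define $\ell_\emptyset=0$ and $\ell_{\{1\}}=\alpha$. For nonempty $I\subseteq\{2,\dots,r\}$, define
$$\ell_I=\ln(1+K|I|)\,\delta_U,\qquad \ell_{I\cup\{1\}}=\ell_I+L_I(\alpha),\qquad L_I(\alpha)=\log\Big(\delta_U+\frac{\exp\alpha-\delta_U}{1+K|I|}\Big),$$
where the logarithm is given by its power series. Then $\Lambda_I\xi=\exp\ell_I$ for every $I$. With $\theta_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\ell_I$, joint injectivity gives
$$\xi=\exp\sum_{J\ne\emptyset}\theta_J[J]\quad\text{in }M(\mathcal S).$$

Hence $n_g(\alpha)=\xi/\xi(\mathcal S)$ is a decomposable BBA with weight measure $\sum_{J\neq\emptyset}\theta_J[J]$. The set $T_J$ is empty only for $J=\{1,\dots,r\}$. The restriction of this weight measure to $\mathcal S_O$ is therefore
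$$(-1)^{r-1}\alpha+\Delta_r(\alpha),\qquad \Delta_r(\alpha)=\sum_{\emptyset\ne I\subseteq\{2,\dots,r\}}(-1)^{r-1-|I|}L_I(\alpha).\tag{11}$$
On each bounded subset of $\mathcal A$, the power series show that both the supremum of $\|\Delta_r\|$ and the Lipschitz constant of $\Delta_r$ are $O(1/K)$.

**Step 2: exact matching of the weights.** The maps $\beta\mapsto\beta^\pm$ are 1-Lipschitz in total variation. For large $K$, the map
$$\beta\longmapsto\alpha_i-\Delta_3(\beta^+)-\Delta_2(\beta^-)$$
is thus a contraction of the closed ball of radius $\|\alpha_i\|+1$ in $\mathcal A$. Let $\beta_i$ be its fixed point, and put
$$m_1'=n_1(\beta_1^+)*n_2(\beta_1^-),\qquad m_2'=n_3(\beta_2^+)*n_4(\beta_2^-).$$
By (11), the restriction of $\lambda_i'$ to $\mathcal S_O$ is $\beta_i+\Delta_3(\beta_i^+)+\Delta_2(\beta_i^-)=\alpha_i$. This is the first assertion.

Outside $\mathcal S_O$, the weights of $n_g$ are carried by sets whose trace on $O$ is a nonempty proper subset of $P$ defined by coordinate $g$ alone. These traces differ for different coordinates, which gives the second assertion.

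Finally, almost every set drawn from $n_g$ contains all points of $P$, except possibly those with one particular value of coordinate $g$. Four such sets, one for each coordinate, have a common point in $P\subset O$. Hence $(m_1'*m_2')(\mathcal S_O)=0$. $\square$
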